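# BALANCING UNBOUNDEDNESS AND MONOTONICITY IN VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

Let $X$ be a real reflexive Banach space, $K\subset X$ a nonempty closed convex set, and $A$ a set-valued map from $X$ to $X^*$ whose domain $C$ is convex and contains $K$. We suppose that

$$(1)\quad\begin{cases}\text{on } C\text{, the map } A \text{ is finitely upper semicontinuous}^{(1)}\\ \text{and its images are nonempty, closed, convex and bounded,}\end{cases}$$

and we look for solutions of the *variational inequality*

$$(2)\qquad \bar x\in K,\qquad 0\in A(\bar x)+N_K(\bar x).$$

Given $\beta:X\to[0,+\infty]$, the map $A$ is called $\beta$-*monotone* when

$$(3)\qquad \langle u-v,x-y\rangle\ge\beta(x-y)\quad\text{for all }(x,u),(y,v)\in\operatorname{graph}(A).$$

Aubin (1983) proved that (2) then has a solution if$^{(2)}$

$$(4)\qquad 0\in\operatorname{Int}\,(b(K)+A(K)+\operatorname{Dom}\beta^*).$$

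The set $\operatorname{Dom}\beta^*$ records only the affine minorants of $\beta$, and this can lose a great deal. In the plane, $\beta(z)=|z_1z_2|$ has $\operatorname{Dom}\beta^*=\{0\}$, just as $\beta=0$ does. Yet we shall see that this modulus forces solvability on every $K$ with nonempty interior.

We replace $\operatorname{Dom}\beta^*$ by a larger cone, under a compactness assumption which follows from (4) and is automatic in finite dimension. In Hilbert space we show that this cone cannot be enlarged, in each of two settings: for arbitrary $\beta$, when the maps are everywhere defined and bounded on bounded sets; and for doubling $\beta$, when $K$ meets the interior of $C$. In finite dimension, and in the same two settings, this characterizes the pairs $(K,\beta)$ for which (2) is always solvable.

The cone is built from two ingredients.

a) *The behavior of $\beta$ at small scales*, which we record in

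$$(5)\qquad \tilde\beta(z):=\sup_{0<|t|\le1}\beta(tz)/t^2 .$$

This function is even, dominates $\beta$, and satisfies $\tilde\beta(tz)\le t^2\tilde\beta(z)$ for $0<t\le1$.

b) *The growth of $\tilde\beta$ near a ray.* For $d\in X$ and a bounded linear operator $T$ from a Hilbert space $(H,|\cdot|)$ to $X$, put

$$(6)\qquad \Gamma_N(T,d):=\sup\Big\{\sum_{k=1}^N4^{-k}\tilde\beta(4^kd+Th_k)\ \Big|\ \sum_{k=1}^N|h_k|^2\le1\Big\},\qquad \Gamma:=\sup_N\Gamma_N .$$

We call $T$ *admissible* if, for some *center* $\bar y\in K$, the ellipsoid $\{\bar y+Th : |h|\le5\}$ lies in $C$ and $A$ is bounded on it. The operator $T=0$ is admissible, and the boundedness requirement is often automatic$^{(3)}$.

A unit vector $d$ is *resonant* if it belongs to the recession cone of $K$ and $\Gamma(T,d)<+\infty$ for every admissible $T$. We write $R$ for the set of resonant vectors and

$$(7)\qquad R^-:=\{p\in X^*\mid \langle p,d\rangle\le0\text{ for all }d\in R\}.$$

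The compactness assumption is that **at least one** of the following holds, where $D:=b(K)+A(K)$:

$$(8)\quad\begin{cases}\text{i)}&\operatorname{co}D+\operatorname{span}\operatorname{Dom}\beta^*\text{ has nonempty interior;}\\ \text{ii)}&\text{there is an admissible }T\text{ such that }\sup_N\limsup_n\Gamma_N(T,d_n)=+\infty\\ &\text{for every sequence of unit vectors }d_n\text{ tending weakly to }0.\end{cases}$$

In finite dimension there are no such sequences, so (8)ii) holds.

**Theorem 1.** Under (1), (3) and (8), problem (2) has a solution whenever

$$(9)\qquad 0\in\operatorname{Int}\,(b(K)+A(K)+R^-).$$

Both (8) and (9) hold in each of the following cases:

$$(10)\quad\begin{cases}\text{i)}&\text{condition (4) is satisfied;}\\ \text{ii)}&\beta\ge c>0\text{ on some sphere }\|z\|=t_0>0;\\ \text{iii)}&X\text{ is a product of two nonzero Hilbert spaces,}\\ &K\text{ meets }\operatorname{Int}C,\text{ and }\beta(z)=\|z_1\|\,\|z_2\|.\end{cases}$$

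In case ii), $\Gamma_N(0,d)\ge c\,4^N/t_0^2$ for every unit vector $d$ once $4^N\ge t_0$. Hence (8)ii) holds, $R$ is empty and $R^-=X^*$. Cases i) and iii) are treated in the Remark and the Example below.

Range formulas of type (4) go back to Brézis-Haraux (1976); see Reich (1979), Pennanen (2001) and Bùi (2025) for later forms. Recession methods test directions at infinity against a quantity computed from $A$; see Brézis-Nirenberg (1978), Attouch-Chbani-Moudafi (1994) and Adly-Goeleven-Théra (1996). Both approaches require information on the values of $A$, and our passage from an a priori estimate to existence follows their pattern.

Besides Aubin's theorem, the closest result we know that uses only a modulus is due to Liu-Moursi-Vanderwerff (2022, Theorem 4.5): a uniformly monotone, maximal monotone operator on a Hilbert space is surjective, however slowly its radial modulus grows. This is essentially case (10)ii). What appears to be new is the series (6), with its displacements $Th_k$ off the ray, together with the proof that it gives the exact obstruction in the settings just described.

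As in Aubin (1983), we treat the more general inclusion

$$(11)\qquad f\in A(\bar x)+\partial V(\bar x),$$

where $V$ is proper, convex and lower semicontinuous, with $\operatorname{Dom}V\subset C$. From now on,

$$(12)\qquad D:=\operatorname{Dom}V^*+A(\operatorname{Dom}V),\qquad \sigma(d):=\sup_{p\in D}\langle p,d\rangle .$$

Centers of admissible operators are now taken in $\operatorname{Dom}V$. In the definition of $R$, the recession cone is replaced by the domain of the recession function$^{(4)}$ $V_\infty$. Theorem 1 is the case of the next result in which $V$ is the indicator of $K$ and $f=0$.

**Theorem 2.** Under (1), (3) and (8), the following properties of $f\in X^*$ are equivalent:

$$(13)\quad\begin{cases}\text{i)}&f\in\operatorname{Int}\operatorname{Im}(A+\partial V);\\ \text{ii)}&f\in\operatorname{Int}\,(\operatorname{Dom}V^*+A(\operatorname{Dom}V)+R^-);\\ \text{iii)}&\langle f,d\rangle<\sigma(d)\text{ for every }d\in R.\end{cases}$$

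Moreover, $R^-$ contains the closed linear span of $\operatorname{Dom}\beta^*$. If $R$ is empty, then $A+\partial V$ is surjective.

**Remark.** Theorem 2 of Aubin (1983) solves (11) when $f\in\operatorname{Int}(D+\operatorname{Dom}\beta^*)$. This hypothesis implies both (8)i) and (13)ii), so his theorem is included in ours. Since $\operatorname{Im}(A+\partial V)\subset D$, condition (8)i) is also necessary for (13)i).

In both theorems, the term added to $D$ serves to reduce what must be known about $A$; the interior of the range is the same set in either description. For instance, under the assumptions of Theorem 2, a single $v\in A(\operatorname{Dom}V)$ with $\langle f-v,d\rangle<V_\infty(d)$ on $R$ suffices to solve (11).

We turn to the converse. Let $X$ be a Hilbert space, identified with its dual, and let $I$ be its identity operator. The set

$$(14)\qquad R_0:=\{d\mid \|d\|=1,\ V_\infty(d)<+\infty,\ \Gamma(\delta I,d)<+\infty\text{ for all }\delta>0\}$$

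depends only on $V$ and $\beta$.

**Theorem 3.** Let $X$ be a Hilbert space and let $\beta:X\to[0,+\infty]$ be any function.

a) For each $d\in R_0$ there is a single-valued $\beta$-monotone map $A:X\to X$, Lipschitz on bounded sets, such that $\sigma(d)$ is finite, $\sigma(e)=+\infty$ for every other unit vector $e$, and

$$(15)\qquad \{f\mid\langle f,d\rangle<\sigma(d)\}\subset\operatorname{Im}(A+\partial V)\subset\{f\mid\langle f,d\rangle\le\sigma(d)\}.$$

b) For every map $A$ satisfying (1) and (3), we have $R=R_0$ in each of the cases

$$(16)\quad\begin{cases}\text{i)}&C=X\text{ and }A\text{ is bounded on bounded sets;}\\ \text{ii)}&\operatorname{Dom}V\text{ meets }\operatorname{Int}C\text{, and }\beta\text{ is doubling: for some }c>0,\ \beta(2z)\le c\,\beta(z)\text{ for all }z.\end{cases}$$

Thus, within either class (16), no resonant vector can be omitted from (13)iii). Nor can any element be added to $R^-$ in (13)ii). Indeed, if $\langle r,d\rangle>0$ for some $d\in R_0$, the map of part a), restricted to $C$, satisfies (8)i), while $\operatorname{Int}(D+r)$ contains points outside the range.

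**Corollary 4.** Let $X$ be a finite-dimensional Euclidean space and $C$ a convex set containing $\operatorname{Dom}V$. Suppose either that $C=X$, with $\beta$ arbitrary, or that (16)ii) holds. Then $A+\partial V$ is surjective for every map $A$ with domain $C$ satisfying (1) and (3) if and only if $R_0$ is empty.

We do not claim this last equivalence in infinite dimension, where (8) has to be checked separately.

**Example.** Let $X=X_1\times X_2$ be a product of nonzero Hilbert spaces of any dimension, let $\operatorname{Dom}V$ meet $\operatorname{Int}C$, and take

$$\beta(z):=\|z_1\|^{\alpha_1}\|z_2\|^{\alpha_2},\qquad 0<\alpha_1\le\alpha_2,\quad \alpha_1+\alpha_2\ge2 .$$

Here $\tilde\beta=\beta$, and $\operatorname{Dom}\beta^*=\{0\}$ because $\beta$ vanishes on both factors. Nevertheless, (1) and (3) imply that $A+\partial V$ is surjective when

$$(17)\qquad \alpha_1>1,\qquad\text{or}\qquad \alpha_1=1\text{ and }\alpha_2<2 .$$

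To see this, choose $\delta>0$ with $\delta I$ admissible$^{(3)}$. A unit vector $d$ has a component with $\|d_i\|\ge1/2$. In the other factor $X_j$, choose a unit vector $e$ with $\langle e,d_j\rangle\ge0$. Taking $h_k=N^{-1/2}e$ gives

$$\Gamma_N(\delta I,d)\ge2^{-\alpha_i}\delta^{\alpha_j}N^{-\alpha_j/2}\sum_{k=1}^N4^{k(\alpha_i-1)} .$$

Under (17) this tends to $+\infty$ with $N$, uniformly in $d$. Hence (8)ii) holds and $R$ is empty.

If (17) fails, let $d$ be a unit vector of $X_1$. For any $\delta>0$, the $k$-th term of (6) with $T=\delta I$ is at most $(1+\delta)^{\alpha_1}\delta^{\alpha_2}4^{k(\alpha_1-1)}|h_k|^{\alpha_2}$, so $\Gamma(\delta I,d)$ is finite. Whenever $V_\infty(d)<+\infty$, Theorem 3 then provides a $\beta$-monotone map for which $A+\partial V$ is not surjective.

The maps covered by (17) need not be uniformly monotone. On the half-plane $x_2\ge1$, the Jacobian of $A(x)=(2x_1x_2,\ \log x_2-x_1^2)$ has symmetric part $\operatorname{diag}(2x_2,1/x_2)$. So $A$ satisfies (3) with $\beta(z)=|z_1z_2|$, although every modulus for which it satisfies (3) vanishes on the second axis. ∎

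The proof of Theorem 2 rests on two estimates. The first comes from subdividing a segment, as Liu-Moursi-Vanderwerff (2022, Proposition 4.1) do for radial moduli.

**Lemma 5.** Let $A$ satisfy (3) on its convex domain $C$. Then

$$(18)\qquad \langle u-v,x-y\rangle\ge\tfrac12\tilde\beta(x-y)\quad\text{for all }(x,u),(y,v)\in\operatorname{graph}(A).$$

For each $r\in\operatorname{span}\operatorname{Dom}\beta^*$ there is a constant $c_r$ such that, for the same pairs,

$$(19)\qquad \langle u-v,x-y\rangle\ge\langle r,x-y\rangle-c_r .$$

*Proof.* Put $z=x-y$, let $0<t\le1$, and let $m$ be the integer part of $1/t$. Choose $v_j\in A(y+jtz)$ for $0\le j\le m$, with $v_0=v$, and with $v_m=u$ if $mt=1$. Then $\langle v_{j+1}-v_j,z\rangle\ge\beta(\pm tz)/t$ and $\langle u-v_m,z\rangle\ge0$. Adding these gives

$$\langle u-v,z\rangle\ge m\,\beta(\pm tz)/t .$$

Since $m\ge1/(2t)$, we obtain (18).

For $t=1/m$ and $r\in\operatorname{Dom}\beta^*$, the right-hand side is at least $\langle\pm mr,z\rangle-m^2\beta^*(r)$. The set of functionals for which (19) holds with some constant is convex, and it contains all these $\pm mr$. It therefore contains $\operatorname{span}\operatorname{Dom}\beta^*$. ∎

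The second estimate is the main step. We return from a distant point of $C$ towards an admissible ellipsoid along a broken line, collecting one term of (6) at each scale. At each step there are two possible targets in the ellipsoid. We choose between them with a quadratic potential, as in the usual deterministic form of a martingale argument.

**Proposition 6.** Let $A$ satisfy (3) on its convex domain $C$. Let $T$ be admissible with center $\bar y$, let $M$ bound the norms of the values of $A$ on its ellipsoid, and put $L:=M(1+\|T\|)$. If $\|d\|=1$, $t\ge\frac43\,4^N$ and $u\in A(\bar y+td)$, then

$$(20)\qquad \Gamma_N(T,d)\le8\,(\langle u,d\rangle+L).$$

*Proof.* By monotonicity, $\langle u,d\rangle+L\ge0$. Fix $\Lambda>(\langle u,d\rangle+L)/5$ and $h_1,\dots,h_N\in H$ with $\sum|h_k|^2\le1$. Put $g_k:=4^{-k}\tilde\beta(4^kd+Th_k)$.

a) We define $e_k,\eta_k\in H$ for $k=N,\dots,0$, starting from $e_N=\eta_N=0$. Given $(e_k,\eta_k)$ with $k\ge1$, set

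$$\rho_k:=\tfrac43(e_k-h_k),\qquad \eta^\pm:=\eta_k\pm\rho_k,\qquad e^+:=\tfrac14h_k,\qquad e^-:=\tfrac14(2e_k-h_k).$$

The pair $(e_{k-1},\eta_{k-1})$ will be either $(e^+,\eta^+)$ or $(e^-,\eta^-)$.

Whatever the choices, $|e_{k-1}|\le\frac12|e_k|+\frac14|h_k|$. By Minkowski's inequality, $S:=(\sum|e_k|^2)^{1/2}$ satisfies $S\le\frac12S+\frac14$. Hence

$$(21)\qquad \sum|e_k|^2\le\tfrac14,\qquad \sum|\rho_k|^2\le4 .$$

With $(e_k,\eta_k)$ we associate

$$y_k:=\bar y+T\eta_k,\qquad z_k:=d+4^{-k}Te_k,\qquad x_k:=y_k+\tfrac43\,4^kz_k .$$

We shall choose the signs, and elements $u_k\in A(x_k)$, so that $x_k\in C$, $|\eta_k|\le3$ and

$$(22)\qquad \langle u_k,z_k\rangle+\Lambda|\eta_k|^2+\tfrac14\sum_{j>k}g_j\le\langle u,d\rangle+\Lambda\sum_{j>k}|\rho_j|^2 .$$

The point $x_N$ lies on the segment from $\bar y$ to $\bar y+td$. By monotonicity, some $u_N\in A(x_N)$ satisfies $\langle u_N,d\rangle\le\langle u,d\rangle$. This starts the induction.

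b) Suppose that stage $k\ge1$ has been reached. Let $y^\pm,z^\pm,x^\pm$ be the two candidates for $y_{k-1},z_{k-1},x_{k-1}$. The definitions give

$$x_k-y^\pm=\tfrac43\,4^kz^\pm,\qquad x_k-x^\pm=4^kz^\pm,\qquad z_k=\tfrac12(z^++z^-),\qquad 4^kz^+=4^kd+Th_k .$$

By (21), $|\eta^\pm|\le5$, so $y^\pm$ lies in the ellipsoid. The point $x^\pm$ lies between $y^\pm$ and $x_k$, and so belongs to $C$. Pick $u^\pm\in A(x^\pm)$. By (18),

$$\langle u_k-u^+,z^+\rangle\ge\tfrac12g_k,\qquad \langle u_k-u^-,z^-\rangle\ge0 .$$

Averaging these inequalities and using the parallelogram law, we obtain

$$\tfrac12\sum_\pm\big(\langle u^\pm,z^\pm\rangle+\Lambda|\eta^\pm|^2\big)+\tfrac14g_k\le\langle u_k,z_k\rangle+\Lambda|\eta_k|^2+\Lambda|\rho_k|^2 .$$

One of the two signs therefore gives (22) at stage $k-1$. We choose it.

c) Take $v\in A(y_{k-1})$. By monotonicity and (21),

$$\langle u_{k-1},z_{k-1}\rangle\ge\langle v,z_{k-1}\rangle\ge-L .$$

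Together with (21) and (22), this yields

$$\Lambda|\eta_{k-1}|^2+\tfrac14\sum_{j\ge k}g_j\le\langle u,d\rangle+L+4\Lambda\le9\Lambda .$$

Thus $|\eta_{k-1}|\le3$, which completes the induction. For $k=1$ the same inequality gives $\sum g_j\le36\Lambda$. Letting $\Lambda$ decrease to $(\langle u,d\rangle+L)/5$ proves (20). ∎

**Proof of Theorem 2.**

a) Let $d\in R$ and $r\in\operatorname{Dom}\beta^*$. Since $\Gamma(0,d)$ is finite,

$$\pm\langle r,d\rangle\le4^{-k}\big(\beta(\pm4^kd)+\beta^*(r)\big)\longrightarrow0 .$$

Hence $\langle r,d\rangle=0$, and $R^-$ contains the closed span of $\operatorname{Dom}\beta^*$.

Property (13)i) implies (13)ii) because $\operatorname{Im}(A+\partial V)\subset D$ and $0\in R^-$. Property (13)ii) implies (13)iii) because, for $d\in R$, the nonzero functional $\langle\cdot,d\rangle$ is at most $\sigma(d)$ on $D+R^-$.

b) *Every unit vector $d$ with $\sigma(d)<+\infty$ is resonant.* Indeed, $V_\infty(d)$ is then finite and $\langle\cdot,d\rangle$ is bounded above on $A(\operatorname{Dom}V)$. If $T$ is admissible with center $\bar y$, the ray $\bar y+\mathbb R_+d$ lies in $\operatorname{Dom}V$ (Note 4). Proposition 6 then bounds $\Gamma_N(T,d)$ independently of $N$.

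c) Suppose that (13)iii) holds and (13)i) fails. Choose $f_n\to f$ with $f_n\notin\operatorname{Im}(A+\partial V)$. Fix $\bar y\in\operatorname{Dom}V$; if (8)ii) holds, take it to be the center of the operator $T$ given there.

We use the classical bounded case of the existence theorem: if $A$ is monotone and satisfies (1), and $W$ is proper, convex and lower semicontinuous with bounded domain contained in $C$, then $A+\partial W$ is surjective. This is Theorem 2 of Aubin (1983) with $\beta=0$, since $\operatorname{Dom}W^*=X^*$.

Apply it to the sum of $V$ and the indicator of the closed ball with center $\bar y$ and radius $n$. We obtain $x_n\in\operatorname{Dom}V$ in this ball and $u_n\in A(x_n)$ such that

$$(23)\qquad V(x_n)-V(y)+\langle u_n-f_n,x_n-y\rangle\le0\quad\text{whenever }\|y-\bar y\|\le n .$$

If $x_n$ were interior to the ball, convexity would extend (23) to all $y$, and $f_n$ would be in the range. Hence $x_n=\bar y+nd_n$ with $\|d_n\|=1$.

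Take $q\in\operatorname{Dom}V^*$, $y\in\operatorname{Dom}V$, $v\in A(y)$ and $r\in\operatorname{span}\operatorname{Dom}\beta^*$. For large $n$, we deduce from (19), (23) and Fenchel's inequality that

$$\langle q+v+r-f_n,x_n\rangle\le V^*(q)+V(y)+c_r+\langle v+r-f_n,y\rangle .$$

The right-hand side is bounded in $n$. Taking convex combinations, we find for each $p$ in $E:=\operatorname{co}D+\operatorname{span}\operatorname{Dom}\beta^*$ a constant $c(p)$ such that

$$(24)\qquad \langle p-f_n,d_n\rangle\le c(p)/n\quad\text{for all }n .$$

Pass to a subsequence along which $d_n$ converges weakly to some $d$. By (24), $\sigma(d)\le\langle f,d\rangle$. If $d\ne0$, then $d/\|d\|$ is resonant by b) and violates (13)iii). So $d=0$.

d) Suppose that (8)i) holds, and let $p_0\in\operatorname{Int}E$. The numbers $\varepsilon_n:=1/n+|\langle p_0-f_n,d_n\rangle|$ tend to $0$. For every sufficiently small $p\in X^*$, inequality (24) applied to $p_0+p$ shows that $\langle p,d_n/\varepsilon_n\rangle$ is bounded above. By the uniform boundedness theorem, $\|d_n/\varepsilon_n\|=1/\varepsilon_n$ is bounded, a contradiction.

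Suppose instead that (8)ii) holds. Taking $y=\bar y$ in (23) and fixing $q\in\operatorname{Dom}V^*$, we get

$$\langle u_n,d_n\rangle\le\langle f_n-q,d_n\rangle+\tfrac1n\big(V(\bar y)+V^*(q)-\langle q,\bar y\rangle\big).$$

Thus $\langle u_n,d_n\rangle$ is bounded above. By Proposition 6, $\limsup_n\Gamma_N(T,d_n)$ is bounded independently of $N$, contrary to (8)ii).

Hence (13)iii) implies (13)i). When $R$ is empty, every $f$ satisfies (13)iii). ∎

**Proof of Theorem 3.**

Steps a) to e) prove the first assertion. The construction starts from the monotone operator that Rockafellar (1970) associates with a saddle function, here $\tau P(x')$ with $P$ convex and $\tau\ge0$. In the plane, with $P$ quadratic, this is essentially the map used by Megiddo (1977) to exhibit a feasible complementarity problem with no solution. We fit it to $\beta$ and extend it to the whole space.

Fix $d\in R_0$ and write $G(\delta):=\Gamma(\delta I,d)$. This function is finite and nondecreasing.

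a) Put $\Lambda:=G(2)+1$ and

$$a_k:=\sup_{\|w\|\le1}\big(4^{-k}\tilde\beta(4^kd+w)-\Lambda\|w\|^2\big)\ge0\qquad(k\ge1).$$

We claim that $\sum a_k\le G(2)$. In each supremum it is enough to consider those $w$ for which the expression is nonnegative. Choose such a $w_k$ for every $k$. If $\sum_{k<n}\|w_k\|^2\le1$, then $\sum_{k\le n}\|w_k\|^2\le2$, and so

$$\Lambda\sum_{k\le n}\|w_k\|^2\le\sum_{k\le n}4^{-k}\tilde\beta(4^kd+w_k)\le G(2)<\Lambda .$$

By induction these inequalities hold for every $n$, and the claim follows.

b) Put $\gamma(t):=4G(4t+4)$. Then

$$(25)\qquad \tilde\beta(sd+w)\le(1+s)\,\gamma(\|w\|)\qquad(s\ge0,\ w\in X).$$

For $s\le4$, write $sd+w=4d+(w+(s-4)d)$ and use the first term of (6). For $4^{j-1}<s\le4^j$ with $j\ge2$, use

$$\tilde\beta(sd+w)\le\tilde\beta(4^jd+4^jw/s)\le4^jG(4\|w\|+4).$$

In particular $\tilde\beta(0)$ is finite, hence zero by (5).

Let $m(t):=\Lambda+2\gamma(t+1)$, a nondecreasing function with $m\ge1$. We claim that

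$$(26)\qquad \tilde\beta(sd+w)\le4^{-k}a_ks^2+4^km(\|w\|)\|w\|^2\qquad(k\ge1,\ 0\le s\le4^k,\ w\in X).$$

The case $s=0$, $w=0$ is clear. Three cases remain.

- If $s>0$ and $4^k\|w\|\le s$, put $t=4^{-k}s$. Then $\tilde\beta(sd+w)\le t^2\tilde\beta(4^kd+w/t)\le4^k(t^2a_k+\Lambda\|w\|^2)$.
- If $s<4^k\|w\|$ and $\|w\|<1$, apply (25) to $(sd+w)/\|w\|$. This gives $\tilde\beta(sd+w)\le\|w\|^2(1+4^k)\gamma(1)$.
- If $\|w\|\ge1$, then (26) follows directly from (25).

c) Write $x=x'+\tau_xd$ with $x'\perp d$. Let $\ell$ be Lebesgue measure on the line and set

$$\mu(\tau):=-\sum_{k\ge1}4^{-k}a_k\ \ell\big([\tau,+\infty[\ \cap\ [-4^k,4^k]\big).$$

By a), $\mu$ is finite, nonpositive, nondecreasing and Lipschitz.

Given $x,y\in X$, put $s:=\tau_x-\tau_y$ and $w:=x'-y'$. Let $k\ge1$ be the least integer with $4^k\ge|\tau_x|+|\tau_y|$. Then $|s|\le4^k\le4(1+|\tau_x|+|\tau_y|)$, and $\mu$ has slope at least $4^{-k}a_k$ between $\tau_x$ and $\tau_y$. Since $\tilde\beta$ is even, (26) gives

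$$(27)\qquad \beta(x-y)\le s\,(\mu(\tau_x)-\mu(\tau_y))+4(1+|\tau_x|+|\tau_y|)\,m(\|w\|)\|w\|^2 .$$

d) Choose a convex $C^2$ function $\varphi$ on $[0,+\infty[$ with $\varphi(0)=0$ and $\varphi'(t)\ge16\,m(4\sqrt t)$. This is possible because $m$ is finite and nondecreasing. On $d^\perp$, put

$$P(\xi):=\varphi(\|\xi\|^2)\ge0,\qquad B(x',y'):=P(x')-P(y')-\langle\nabla P(y'),x'-y'\rangle .$$

We have $P''(\xi)(w,w)\ge2\varphi'(\|\xi\|^2)\|w\|^2$. Also, $\|y'+tw\|\ge\|w\|/4$ for all $t$ outside an interval of length at most $1/2$. The integral of $1-t$ over the rest of $[0,1]$ is at least $1/8$. Taylor's formula therefore gives

$$(28)\qquad B(x',y')\ge\tfrac14\varphi'(\|w\|^2/16)\|w\|^2\ge4\,m(\|w\|)\|w\|^2,$$

and the same bound holds for $B(y',x')$.

Now define $\theta(x):=2\max(P(x')-\tau_x,0)$, $\kappa(x):=1+\tau_x+\theta(x)$ and

$$(29)\qquad A(x):=\kappa(x)\nabla P(x')+\big(\mu(\tau_x)-P(x')-\theta(x)\big)\,d .$$

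This map is Lipschitz on bounded sets. Moreover, $\kappa(x)\ge1+|\tau_x|$ and $\langle A(x),d\rangle\le0$. Expanding the scalar product, we find

$$\begin{aligned}\langle A(x)-A(y),x-y\rangle={}&\kappa(x)B(y',x')+\kappa(y)B(x',y')+s\,(\mu(\tau_x)-\mu(\tau_y))\\&+(\theta(x)-\theta(y))\big((P(x')-\tau_x)-(P(y')-\tau_y)\big).\end{aligned}$$

The last term is nonnegative, since $\theta(x)$ is a nondecreasing function of $P(x')-\tau_x$. By (27) and (28), $A$ is $\beta$-monotone. It also satisfies

$$(30)\qquad \langle A(x)-A(y),x-y\rangle\ge\|x'-y'\|^2 .$$

e) We have $\sigma(d)\le V_\infty(d)<+\infty$, and the second inclusion in (15) follows from $\operatorname{Im}(A+\partial V)\subset D$.

Let $e\ne d$ be a unit vector. If $V_\infty(e)=+\infty$, then $\sigma(e)=+\infty$. Otherwise $\operatorname{Dom}V$ contains a ray $y+\mathbb R_+e$, and $\langle A(y+te),e\rangle\to+\infty$. This follows from (30) if $e'\ne0$, and from the growth of $\theta$ if $e=-d$. So again $\sigma(e)=+\infty$.

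Finally, apply Theorem 2 with the modulus $z\mapsto\|z'\|^2$ provided by (30). For this modulus, $\Gamma_N(0,d_n)\ge4^N\|d_n'\|^2$, and $\|d_n'\|\to1$ when the unit vectors $d_n$ tend weakly to $0$. Thus (8)ii) holds. Every $f$ with $\langle f,d\rangle<\sigma(d)$ satisfies (13)iii), which proves the first inclusion in (15).

f) We turn to the second assertion. Since $\Gamma(T,d)\le\Gamma(\delta I,d)$ for $\delta>\|T\|$, we always have $R_0\subset R$. In case (16)i), every $\delta I$ is admissible, so $R=R_0$.

In case (16)ii), $A$ is bounded near a point of $\operatorname{Dom}V\cap\operatorname{Int}C$ (Note 3). Hence some $\delta I$ with $\delta>0$ is admissible, and by (18), $\tilde\beta$ is bounded near $0$. The doubling inequality passes to $\tilde\beta$, which is therefore bounded on bounded sets. Using this inequality twice and shifting the index in (6), we get, for every $\delta>0$,

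$$\Gamma(4\delta I,d)\le\frac{c^2}{4}\Big(\sup_{\|w\|\le\delta}\tilde\beta(d+w)+\Gamma(\delta I,d)\Big).$$

So finiteness for one $\delta$ implies finiteness for all $\delta$, and $R\subset R_0$. ∎

**Proof of Corollary 4.**

In finite dimension (8) holds, and a map satisfying (1) with $C=X$ is bounded on bounded sets (Note 3). So $R=R_0$ by Theorem 3b). If this set is empty, Theorem 2 gives surjectivity. Otherwise, the restriction to $C$ of the map of Theorem 3a) satisfies (1) and (3), and for it $A+\partial V$ is not surjective. ∎

## Notes

(1) This means that the restriction of $A$ to the convex hull of any finite subset of $C$ is upper semicontinuous into $X^*$ with its weak topology.

(2) Here $N_K$ is the normal cone of convex analysis. The barrier cone $b(K)$ is the set of functionals bounded above on $K$. The conjugate of $\beta$ is $\beta^*(p):=\sup_z(\langle p,z\rangle-\beta(z))$. Aubin takes $\beta$ lower semicontinuous, which we do not need.

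(3) Under (1), the image by $A$ of a polytope contained in $C$ is weakly compact, hence bounded. So $A$ is bounded on any ellipsoid contained in such a polytope. Also, a monotone map on a Banach space is bounded on a neighborhood of each interior point of its domain (Rockafellar (1969)). So if $K$, or $\operatorname{Dom}V$, meets $\operatorname{Int}C$, every $T$ of sufficiently small norm is admissible.

(4) We use the formula $V_\infty(d):=\sup\{\langle q,d\rangle\mid q\in\operatorname{Dom}V^*\}$. Since $V=V^{**}$, we have $V(y+td)\le V(y)+tV_\infty(d)$ for $t>0$. When $V$ is the indicator of $K$, $\operatorname{Dom}V^*=b(K)$ and $\operatorname{Dom}V_\infty$ is the recession cone of $K$.

## References

Adly, S., Goeleven, D. & Théra, M.
1996. Recession mappings and noncoercive variational inequalities. Nonlinear Anal. 26, 1573-1603.

Attouch, H., Chbani, Z. & Moudafi, A.
1994. Recession operators and solvability of variational problems in reflexive Banach spaces. In Calculus of Variations, Homogenization and Continuum Mechanics, World Scientific, 51-67.

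Aubin, J.-P.
1983. Variational inequalities revisited. IIASA Working Paper WP-83-43, Laxenburg.

Brézis, H. & Haraux, A.
1976. Image d'une somme d'opérateurs monotones et applications. Israel J. Math. 23, 165-186.

Brézis, H. & Nirenberg, L.
1978. Characterizations of the ranges of some nonlinear operators and applications to boundary value problems. Ann. Scuola Norm. Sup. Pisa (4) 5, 225-326.

Bùi, M. N.
2025. On a lemma by Brézis and Haraux. arXiv:2501.11662.

Liu, L., Moursi, W. M. & Vanderwerff, J.
2022. Strongly nonexpansive mappings revisited: uniform monotonicity and operator splitting. arXiv:2205.09040.

Megiddo, N.
1977. A monotone complementarity problem with feasible solutions but no complementary solutions. Math. Programming 12, 131-132.

Pennanen, T.
2001. On the range of monotone composite mappings. J. Nonlinear Convex Anal. 2, 193-202.

Reich, S.
1979. The range of sums of accretive and monotone operators. J. Math. Anal. Appl. 68, 310-317.

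Rockafellar, R. T.
1969. Local boundedness of nonlinear, monotone operators. Michigan Math. J. 16, 397-407.

Rockafellar, R. T.
1970. Monotone operators associated with saddle-functions and minimax problems. Proc. Symp. Pure Math. 18(1), 241-250.
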